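# A CONVERSE TO THE MARGINAL VALUE THEOREM OF CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The directional derivative of the optimal value in a parameterized convex program is given by a minimax formula of Gol'shtein and Rockafellar. For two parameters, the functions which this formula can produce are determined exactly. The programs are assumed to have $\mathscr C^2$ data, to be convex for every parameter value, and to satisfy inf-boundedness and the Mangasarian–Fromovitz condition. A positively homogeneous function occurs if and only if its restriction to the unit circle is Lipschitz continuous and has a derivative of finite $q$-variation for some finite $q$. The same condition characterizes the values of bilinear games on finite-dimensional compact convex sets whose payoff is affine in one parameter. With $m$ constraints every $q>m+1$ suffices, and examples show that $q$ must grow at least like $m^{1/3}$.

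*Key words:* Marginal Values, Parametric Convex Programming, Saddle Points, Wiener Variation.

## 1. Introduction

Let $v$ vary in an open set $V\subset\mathbb R^d$, and let $p(v)$ be the optimal value in the problem

$$\text{minimize } f_0(v,x)\text{ over }x\in\mathbb R^n\text{ subject to}\quad f_i(v,x)\begin{cases}\le 0,&1\le i\le m_0,\\ =0,&m_0<i\le m.\end{cases}\tag{$P_v$}$$

We ask which functions can appear as directional derivatives of $p$. The family $(P_v)$ will be called *regular* if it has three properties.

**(R1)** Each $f_i$ is of class $\mathscr C^2$ on $V\times\mathbb R^n$. For every $v\in V$, the function $f_i(v,\cdot)$ is convex when $0\le i\le m_0$ and affine when $i>m_0$.

**(R2)** (*Inf-boundedness.*) Given $\bar v\in V$ and $\alpha\in\mathbb R$, one can find $\varepsilon>0$ for which the pairs $(v,x)$ having $|v-\bar v|\le\varepsilon$, $f_0(v,x)\le\alpha$ and constraint violations at most $\varepsilon$ form a bounded set.

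**(R3)** Every $(P_v)$ is feasible, and the Mangasarian–Fromovitz constraint qualification holds at its optimal solutions.

Write $l=f_0+\sum_i y_if_i$ for the Lagrangian, and $X(v)$, $Y(v)$ for the primal and dual solution sets. We take the following facts about regular families from Rockafellar [17, Sections 1–2 and Theorem 5]. The function $p$ is locally Lipschitz continuous. The sets $X(v)$ and $Y(v)$ are nonempty, compact, convex and locally bounded in $v$, and their product consists of the saddle points of $l(v,\cdot,\cdot)$ under the usual sign restrictions on $y$. The one-sided directional derivatives exist and satisfy

$$p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y(v)}\ \nabla_vl(v,x,y)\cdot k\tag{1.1}$$

[17, Corollary 2 of Theorem 1]. We call $p'(v;\cdot)$ a *marginal value function* of the family.

Formulas like (1.1) go back to Mills [14] for matrix games, and to Gol'shtein [8] and Hogan [11] for convex programs. Milgrom and Segal [13] give absolute continuity and one-sided differentiability for general saddle values. For nonconvex extensions see [3, 5, 17]. If $X(v)$ or $Y(v)$ is a singleton, (1.1) is convex or concave in $k$. One might therefore hope that it is always a difference of sublinear functions, so that $p$ is *quasidifferentiable* in the sense of Demyanov and Rubinov [7]. For certain quadratic programs $p$ is even a difference of convex functions [15]. Converse questions have been studied for bilevel programs [4] and for traces of separately convex functions [12], but we know of no description of the functions arising in (1.1).

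The answer involves variation in the sense of Wiener. For a Lipschitz continuous function $g$ on a compact interval $T$, and for $1\le q<\infty$, put

$$\operatorname{Var}_q(g')=\sup\sum_{j=1}^N|g'(t_j)-g'(t_{j-1})|^q,\tag{1.2}$$

the supremum being over all finite sequences $t_0<\dots<t_N$ of interior points at which $g$ is differentiable. Let $\mathscr W_q(T)$ be the vector space of Lipschitz continuous functions for which (1.2) is finite. These spaces increase with $q$. The smallest, $\mathscr W_1(T)$, consists of the differences of Lipschitz continuous convex functions, while $\mathscr W_q(T)$ contains every function whose derivative is Hölder continuous with exponent $1/q$.

**Theorem 1.** *A positively homogeneous function $h:\mathbb R^2\to\mathbb R$ is a marginal value function of some regular family with $d=2$ if and only if*

$$\varphi(t)=h(\cos t,\sin t)\tag{1.3}$$

*belongs to $\mathscr W_q[0,2\pi]$ for some finite $q$. In that case the family can be chosen with $\mathscr C^\infty$ data, affine in $v$, and with only linear inequality constraints on $x$.*

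The hope expressed above fails already with two constraints.

**Corollary.** *There is a regular $\mathscr C^\infty$ family with $d=2$ and two linear inequality constraints for which $t\mapsto p'(0;(1,t))$ is continuously differentiable on $[0,1]$ but nowhere twice differentiable there. In particular, $p$ is not quasidifferentiable at $0$. There is also a regular $\mathscr C^\infty$ family with $V=\mathbb R$ and two such constraints for which $p$ is not a difference of convex functions.*

The number two in the first assertion cannot be lowered. With one constraint, (R3) makes the multiplier unique, and (1.1) is concave in $k$.

When an abstract constraint $x\in C$ is admitted, as in [8], the same spaces describe the optimal value itself. By a *bilinear family* we mean a problem

$$\text{minimize }(a_0+tb_0)\cdot x\text{ over }x\in C\text{ subject to }(a_i+tb_i)\cdot x\le0,\quad i=1,\dots,m,\tag{1.4}$$

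where $t\in[0,1]$, the set $C\subset\mathbb R^n$ is compact and convex, and some $\hat x\in C$ satisfies all the inequalities strictly for all $t$.

**Theorem 2.** *For $g:[0,1]\to\mathbb R$ the following are equivalent:*

(a) *$g$ is the optimal value function of a bilinear family;*

(b) *$g(t)=\min_{x\in X}\max_{y\in Y}x\cdot(A+tB)y$ for some matrices $A,B$ and nonempty compact convex sets $X,Y$ in Euclidean spaces;*

(c) *$g\in\mathscr W_q[0,1]$ for some finite $q$.*

Section 2 states sharper versions which relate $q$ to the number of constraints, along with a criterion valid for every $d$. The proofs are in Section 3.

## 2. Quantitative results

The necessary conditions hold with an exponent that does not depend on the number of variables.

**Theorem 3.** *Let $q>m+1$. For families with $m$ constraints, the following functions belong to $\mathscr W_q$:*

(a) *the optimal value function of a bilinear family;*

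(b) *the function (1.3), when $h$ is a marginal value function of a regular family with $d=2$;*

(c) *the optimal value function of a regular family with $d=1$, on any compact interval in $V$.*

For the opposite direction, set

$$M(q)=24\lceil 8q\rceil^3+1.\tag{2.1}$$

**Theorem 4.** *Let $1\le q<\infty$.*

(a) *Every $g\in\mathscr W_q[0,1]$ is the optimal value function of a bilinear family with $M(q)$ constraints.*

(b) *Every positively homogeneous $h:\mathbb R^2\to\mathbb R$ with $\varphi\in\mathscr W_q[0,2\pi]$ is a marginal value function of a regular $\mathscr C^\infty$ family, affine in $v$, with $M(q)+6$ linear inequality constraints.*

(c) *There is a regular $\mathscr C^\infty$ family with $V=\mathbb R$ and $M(q+1)+1$ linear inequality constraints such that $p\notin\mathscr W_q[0,1]$.*

Parts (b) of these two theorems together give Theorem 1. Parts (c) show how far the directional differentiability in [17] can be strengthened for smooth convex programs. Let $q^*(m)$ be the infimum of the exponents $q\ge1$ for which the conclusion of Theorem 3(c) holds for all regular families with at most $m$ constraints.

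**Corollary.** *For every $m\ge1$, one has $m^{1/3}/51\le q^*(m)\le m+1$.*

Indeed, $M(q+1)+1\le(51q)^3$ for $q\ge1$. We have not determined the true order of $q^*(m)$.

The constructions rest on one notion. Let $g$ be a real function on a bounded set $\Omega\subset\mathbb R^d$. A *slope kernel of order $m$* for $g$ is a mapping

$$N(u,w)=\xi_0(u)+\sum_{i=1}^my_i(w)\xi_i(u),\tag{2.2}$$

with $\xi_i:\Omega\to\mathbb R^d$ and $y_i:\Omega\to\mathbb R$ bounded, such that

$$g(w)-g(u)\le(w-u)\cdot N(u,w)\quad\text{for all }u,w\in\Omega.\tag{2.3}$$

No continuity is required of $\xi_i$ or $y_i$. By adding constants to the $y_i$ and adjusting $\xi_0$, we may always suppose $y_i\ge0$. Note that (2.3) makes $g$ Lipschitz continuous with constant $\sup|N|$.

**Theorem 5.** *A positively homogeneous $h:\mathbb R^d\to\mathbb R$ is a marginal value function of a regular family if and only if its restriction to the unit sphere has a slope kernel. If the kernel has order $m$, the family can be chosen $\mathscr C^\infty$, affine in $v$, and with $m+2d+1$ linear inequality constraints.*

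For $d\ge3$ we have no description as explicit as Theorem 1, but the criterion covers a large class.

**Corollary.** *Let $h:\mathbb R^d\to\mathbb R$ be positively homogeneous. If away from $0$ it has a gradient which is locally Hölder continuous with some exponent $\alpha\in(0,1]$, then $h$ is a marginal value function of a regular $\mathscr C^\infty$ family.*

Rockafellar obtains (1.1) assuming convexity only at the parameter value in question. Our necessary conditions fail under that weaker assumption. To see this, let $g(t)$ be the distance from $t\in[0,1]$ to $\{0,1,\frac12,\frac14,\dots\}$. The graph of $g$ consists of the origin and a sequence of segments whose lengths decay geometrically. Traverse the $j$th segment during the time interval $[1/(j+1),1/j]$, using a fixed smooth profile which is flat at both ends. This gives a $\mathscr C^\infty$ parameterization $(a(r),b(r))$ of the graph, constant for $r\le0$ and for $r\ge1$. Take a smooth convex $F\ge0$ vanishing exactly on $[0,1]$, and consider

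$$\text{minimize }F(r)+v_1b(r)+\sigma\quad\text{subject to}\quad\pm(v_2-v_1a(r))\le\sigma .$$

Here (R2) and (R3) hold and $(P_0)$ is convex. Since $g$ has Lipschitz constant 1, formula (1.1) gives

$$p'(0;(1,t))=\min_{0\le r\le1}\{b(r)+|t-a(r)|\}=g(t)\quad\text{for }0\le t\le1,$$

and $g$ lies in no $\mathscr W_q$. By Theorem 6 below, (1.1) therefore lacks a saddle point for some $k$. The remark on saddle points following Corollary 2 in [17] should thus be read with convexity at neighboring parameter values.

## 3. Upper and lower bounds

Theorem 3 will follow from an estimate for general saddle values. The counting step in its proof is of the kind familiar from Davenport–Schinzel sequences [6].

**Theorem 6.** *Let $T$ be a compact interval, and let $\Lambda:T\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ have a partial derivative $\Lambda_t$ in its first argument which is Lipschitz continuous on bounded sets. Suppose that $x:T\to\mathbb R^n$ and $y:T\to\mathbb R^m$ are bounded and that*

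$$\Lambda(t,x(t),y(s))\le g(t)\le\Lambda(t,x(s),y(t))\quad\text{for all }s,t\in T.\tag{3.1}$$

*Then $g\in\mathscr W_q(T)$ for every $q>m+1$.*

**Proof.** By (3.1), for a suitable constant $c>0$,

$$g(t)-g(s)\le\Lambda(t,x(s),y(t))-\Lambda(s,x(s),y(t))\le(t-s)\Lambda_t(s,x(s),y(t))+c(t-s)^2 .$$

We take $c$ large enough to be also a Lipschitz constant for $\Lambda_t$ on the relevant set. Replace $g(t)$ by $g(t)-ct^2$, which does not affect the conclusion. Then

$$g(t)-g(s)\le(t-s)b(s,t),\quad\text{where } b(s,t)=\Lambda_t(s,x(s),y(t))-2cs .$$

As $b$ is bounded, $g$ is Lipschitz continuous, say with constant $L$. Write $g[s,t]=(g(t)-g(s))/(t-s)$. For $r<s<t$ we have $g[s,t]\le b(s,t)$ and $g[r,s]\ge b(s,r)$, so

$$g[s,t]-g[r,s]\le c|y(t)-y(r)|.\tag{3.2}$$

Fix $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/5$. Since $y$ is bounded, $T$ can be divided into at most $c_1\varepsilon^{-m}$ classes such that $c|y(t)-y(r)|\le\delta$ whenever $r,t$ lie in the same class. Here $c_1$ is independent of $\varepsilon$.

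Let $r<t$ be points of differentiability in the same class. For $r<s<t$, the slope $g[r,t]$ is a convex combination of $g[r,s]$ and $g[s,t]$. Hence (3.2) gives

$$g[s,t]-\delta\le g[r,t]\le g[r,s]+\delta .$$

Letting $s\uparrow t$ on the left and $s\downarrow r$ on the right, we find $g'(t)-\delta\le g[r,t]\le g'(r)+\delta$. Combining the two pairs of inequalities,

$$g[s,t]\le g'(r)+2\delta\quad\text{and}\quad g[r,s]\ge g'(t)-2\delta\quad\text{for all }s\in(r,t).\tag{3.3}$$

Now suppose that $g'$ crosses a band $[a,a+\varepsilon]$ upward $U$ times. This means there are points $s_1<t_1<\dots<s_U<t_U$ with $g'(s_i)\le a$ and $g'(t_i)\ge a+\varepsilon$. Fix $i<U$. If $s_{i+1}$ shares its class with an earlier $s_j$, then (3.3) gives

$$g[t_i,s_{i+1}]\le a+2\delta.$$

If $t_i$ shares its class with a later $t_j$, it gives

$$g[t_i,s_{i+1}]\ge a+3\delta.$$

These are incompatible. So either $s_{i+1}$ is the first of the $s_j$ in its class, or $t_i$ is the last of the $t_j$ in its class. It follows that

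$$U\le2c_1\varepsilon^{-m}+1.\tag{3.4}$$

The number of downward crossings exceeds this bound by at most one.

Consider finally a sum in (1.2). Each increment of absolute value at least $2\varepsilon$ crosses a band $[i\varepsilon,(i+1)\varepsilon]\subset[-L,L]$ with $i$ an integer, and there are at most $2L/\varepsilon$ such bands. By (3.4) there are at most $c_2\varepsilon^{-m-1}$ such increments, with $c_2$ independent of $\varepsilon$ and of the points chosen. Grouping the increments by dyadic size, we bound the sum by

$$c_2(2L)^q+c_2\sum_{j\ge0}2^{(j+1)(m+1)}\,2^{(1-j)q},$$

which is finite when $q>m+1$. □

**Proof of Theorem 3.** In (a), the point $\hat x$ ensures that the Lagrangian has a saddle point $(x(t),y(t))$ on $C\times\mathbb R^m_+$ for every $t$ [16, Section 28]. The constraint values at $\hat x$ are at most some $-\gamma<0$, uniformly in $t$. Thus $\gamma\sum_iy_i(t)$ is at most the oscillation of the objective on $C$, and $y$ is bounded. Theorem 6 applies. In (c) it applies with $\Lambda=l$ and any choice of $x(t)\in X(t)$, $y(t)\in Y(t)$.

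For (b), let $h=p'(\bar v;\cdot)$. We first verify, for any $d$, the observation in [17] that (1.1) has a saddle point. Take $y\in Y(\bar v)$, $x,x'\in X(\bar v)$ and $\lambda\in[0,1]$. The function

$$v\mapsto\lambda l(v,x,y)+(1-\lambda)l(v,x',y)-l(v,\lambda x+(1-\lambda)x',y)$$

is nonnegative by (R1). It vanishes at $\bar v$, where all three values of $l$ equal $p(\bar v)$. Its gradient at $\bar v$ is therefore zero. So $\nabla_vl(\bar v,x,y)$ is affine in each argument on $X(\bar v)\times Y(\bar v)$, and the minimax theorem [16, Section 37] provides a saddle point for every $k$. Now apply Theorem 6 to $\Lambda(t,x,y)=(\cos t,\sin t)\cdot\nabla_vl(\bar v,x,y)$. □

The converse results depend on a bounded curve whose past and future are separated, at every instant, by a hyperplane with a large margin.

**Theorem 7.** *Let $T$ be a compact interval and $1\le q<\infty$. There are bounded mappings $\xi,y:T\to\mathbb R^{M(q)}$ such that $K(s,t)=\xi(s)\cdot(y(t)-y(s))$ satisfies*

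$$\operatorname{sgn}(t-s)\,K(s,t)\ge|t-s|^{1/q}\quad\text{for all }s,t\in T.\tag{3.5}$$

*Consequently, every $g\in\mathscr W_q(T)$ has a slope kernel of order $M(q)$.*

The proof starts from a low-rank matrix which compares two digits. Such matrices are known from the theory of approximate rank [1], and we include a construction for completeness. The same coordinates are then reused at all scales, an idea borrowed from Assouad's embedding theorem [2]. One further coordinate cancels the interaction between coarse and fine scales.

**Proof.** Let $\nu=\lceil8q\rceil$ and $J=12\nu^2$. Identify the integers $0,\dots,2^\nu-1$ with binary words $\omega=\omega_1\cdots\omega_\nu$, most significant letter first. Write $\omega_{<k}$ for the first $k-1$ letters. For $a=1,\dots,J$, attach independent fair random signs $\epsilon_a(\cdot)$ to all binary words of length less than $\nu$, including the empty word. Define

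$$G(\omega,\omega')=\frac1J\sum_{a=1}^J\sum_{k=1}^\nu\epsilon_a(\omega_{<k})\,\epsilon_a(\omega'_{<k})\,(\omega'_k-\omega_k).$$

This matrix is skew-symmetric and has rank at most $2\nu J=M(q)-1$.

Suppose that $\omega<\omega'$ first differ at position $k_0$. The terms with $k<k_0$ vanish, and those with $k=k_0$ contribute 1. For $k>k_0$ the prefixes involved are all distinct. Hence $J(G(\omega,\omega')-1)$ is a sum of at most $\nu J$ independent fair signs. By Hoeffding's inequality [10],

$$\Pr\{|G(\omega,\omega')-1|>\tfrac12\}\le2e^{-J/(8\nu)}=2e^{-3\nu/2}.$$

There are fewer than $4^\nu/2$ pairs, and $4<e^{3/2}$. We can therefore fix the signs so that

$$\tfrac12\le G(\omega,\omega')\le\tfrac32\quad\text{whenever }\omega<\omega'.\tag{3.6}$$

Factor $G(\omega,\omega')=\alpha(\omega)\cdot\beta(\omega')$ with vectors in $\mathbb R^{M(q)-1}$.

By rescaling, it suffices to obtain (3.5) on $[0,1)$. Let $t_0,t_1,\dots$ be the digits of $t$ in base $2^\nu$, using the terminating expansion when there is one. With $\theta=1/16$, set

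$$\xi(s)=12\Big(\sum_{j\ge0}\theta^j\alpha(s_j),\,-1\Big),\qquad y(t)=\Big(\sum_{k\ge0}\theta^k\beta(t_k),\ \sum_{0\le j<k}\theta^{j+k}G(t_j,t_k)\Big).$$

These mappings are bounded, and $K(s,t)=12\sum_{j,k\ge0}\theta^{j+k}E_{jk}$, where

$$E_{jk}=\begin{cases}G(s_j,t_k)-G(s_j,s_k)&\text{if }j\ge k,\\ G(s_j,t_k)-G(t_j,t_k)&\text{if }j<k.\end{cases}$$

Let $s\ne t$, and let $\kappa$ be the first index with $s_\kappa\ne t_\kappa$. Then $E_{jk}=0$ whenever $\min\{j,k\}<\kappa$. By (3.6), $\operatorname{sgn}(t-s)E_{\kappa\kappa}\ge\frac12$, and $|E_{jk}|\le3$ in all cases. Thus

$$\operatorname{sgn}(t-s)K(s,t)\ge12\,\theta^{2\kappa}\Big[\tfrac12-3\big((1-\theta)^{-2}-1\big)\Big]=\tfrac{26}{25}\,2^{-8\kappa}.$$

Since $|t-s|\le2^{-\nu\kappa}$ and $\nu\ge8q$, this proves (3.5).

Now let $g\in\mathscr W_q(T)$, and let $D$ be its set of interior points of differentiability. For $t\in D$, let $\tau(t)$ be the supremum in (1.2) over sequences lying at or to the left of $t$. Then $\tau$ is bounded and nondecreasing, and $\gamma=g'$ satisfies

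$$|\gamma(t)-\gamma(s)|^q\le\tau(t)-\tau(s)\quad\text{for }s<t\tag{3.7}$$

on $D$. In particular, $\gamma$ and $\tau$ have one-sided limits along $D$. Extend both to $T\setminus D$ by limits from the right, or from the left at the right endpoint. Then (3.7) holds throughout $T$. Take $K$ as in (3.5) on an interval containing the range of $\tau$. Since $g$ is an integral of $\gamma$,

$$g(t)-g(s)-(t-s)\gamma(s)\le|t-s|\,|\tau(t)-\tau(s)|^{1/q}\le(t-s)K(\tau(s),\tau(t)).$$

Hence $\gamma(s)+K(\tau(s),\tau(t))$ is a slope kernel of order $M(q)$. □

The next result turns inequalities of this kind into convex programs.

**Theorem 8.** *Let $h$ be a real function on a nonempty set $\Omega\subset\mathbb R^d$. Suppose there are bounded mappings $z_0,\dots,z_m:\Omega\to\mathbb R^d$ and $y_1,\dots,y_m:\Omega\to[0,\infty)$ such that, for all $u,w\in\Omega$,*

$$u\cdot z_0(u)=h(u),\qquad u\cdot z_i(u)\le0\quad(i=1,\dots,m),\tag{3.8}$$

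$$w\cdot\Big[z_0(u)+\sum_{i=1}^my_i(w)z_i(u)\Big]\ge h(w).\tag{3.9}$$

*Then there are a compact convex set $Z\subset(\mathbb R^d)^{m+1}$ and a number $R>0$ with*

$$h(w)=\min_{z\in Z}\big[w\cdot z_0+R\max\{0,w\cdot z_1,\dots,w\cdot z_m\}\big]\quad\text{for }w\in\Omega.\tag{3.10}$$

*Moreover, there is a regular $\mathscr C^\infty$ family on $V=\mathbb R^d$, affine in $v$ and with $m+1$ linear inequality constraints, such that $p'(0;\cdot)=h$ on $\Omega$.*

**Proof.** Let $Z$ be the closed convex hull of the points $(z_0(u),\dots,z_m(u))$, and take $R>\sup_w\sum_iy_i(w)$. For fixed $w$, inequality (3.9) extends by linearity and continuity to all points of $Z$. So the minimum in (3.10) is at least $h(w)$. By (3.8), the point corresponding to $u=w$ attains this value.

Choose a dense sequence $e_j$ in the unit sphere of $(\mathbb R^d)^{m+1}$. Choose also a $\mathscr C^\infty$ function $\psi$ vanishing on $(-\infty,0]$, with $\psi''>0$ on $(0,\infty)$ and $\psi''=1$ on $[1,\infty)$. Put

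$$F(z)=\sum_{j\ge1}2^{-j}\,\psi\big(e_j\cdot z-\max_{z'\in Z}e_j\cdot z'\big).$$

The series and all its derivatives converge locally uniformly. Thus $F$ is $\mathscr C^\infty$, convex and nonnegative, and it vanishes exactly on $Z$. It grows quadratically at infinity, because finitely many of the $e_j$ already satisfy $\max_je_j\cdot z\ge|z|/2$ for all $z$. In the variables $(z,\sigma)$, consider

$$\text{minimize }F(z)+v\cdot z_0+R\sigma\quad\text{subject to}\quad v\cdot z_i\le\sigma\ \ (i=1,\dots,m),\quad0\le\sigma.$$

Property (R1) is clear, and (R2) follows from the growth of $F$. Increasing $\sigma$ strictly relaxes every constraint, which gives (R3). At $v=0$,

$$X(0)=Z\times\{0\},\qquad Y(0)=\Big\{y\in\mathbb R_+^{m+1}\ \Big|\ \sum_iy_i=R\Big\}.$$

Formula (1.1) now shows that $p'(0;w)$ is the right side of (3.10). □

**Corollary.** *Suppose that $g:[0,1]\to\mathbb R$ has a slope kernel of order $m$. Then $g$ is the optimal value function of a bilinear family with $m$ constraints. Also, $g(t)=p'(0;(1,t))$ on $[0,1]$ for a regular $\mathscr C^\infty$ family with $V=\mathbb R^2$ and $m+1$ linear inequality constraints.*

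**Proof.** Take $\Omega=\{1\}\times[0,1]$ and $h(1,t)=g(t)$. In the notation of (2.2), with $y_i\ge0$, put

$$z_0(1,s)=(g(s)-s\xi_0(s),\ \xi_0(s)),\qquad z_i(1,s)=\xi_i(s)\,(-s,1).$$

Then (3.8) holds, and (3.9) is (2.3). Theorem 8 gives the second assertion. By (3.10), $g(t)$ is also the minimum of $(1,t)\cdot z_0+R\sigma$ over $Z\times[0,\bar\sigma]$ subject to $(1,t)\cdot z_i\le\sigma$ for $i=1,\dots,m$, provided $\bar\sigma$ is large. Points with $\sigma=\bar\sigma$ are then strictly feasible for every $t$, so this is a bilinear family. □

**Proof of Theorem 5.** Suppose $h=p'(\bar v;\cdot)$. For each unit vector $u$, choose a saddle point $(x(u),y(u))$ in (1.1) with $k=u$, as the proof of Theorem 3 permits. The mapping $N(u,w)=\nabla_vl(\bar v,x(u),y(w))$ has the form (2.2). The saddle point inequalities give $h(w)\le w\cdot N(u,w)$ and $h(u)\ge u\cdot N(u,w)$, and hence (2.3).

Conversely, let $N$ be a slope kernel of order $m$ on the sphere, with $y_i\ge0$. Let $P_u$ be the orthogonal projection onto the hyperplane perpendicular to $u$, and write $[a]_+=\max\{a,0\}$. For unit vectors $u,w$ and a constant $\mu>0$, define

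$$\rho(u,w)=\sum_{j=1}^d[-u_jw_j]_+,\qquad H(u,w)=h(u)u+P_uN(u,w)+\mu\big(P_uw-\rho(u,w)u\big).$$

Then $H$ has the form of the bracket in (3.9), with $z_0(u)=h(u)u+P_u\xi_0(u)$ and $m+2d$ nonnegative weights. The weight $y_i(w)$ multiplies $P_u\xi_i(u)$. The weight $[\pm w_j]_+$ multiplies $\mu(\pm P_ue_j-[\mp u_j]_+u)$, where $e_j$ now denotes the $j$th coordinate vector. These vectors satisfy (3.8).

To check (3.9), put $c=u\cdot w$. Since $w\cdot P_uN=(w-u)\cdot N+(1-c)\,u\cdot N$, inequality (2.3) gives

$$w\cdot H\ge h(w)-(1-c)\big(h(u)-u\cdot N\big)+\mu(1-c^2-c\rho).\tag{3.11}$$

We have $-c\le\rho\le|u-w|^2/4=(1-c)/2$. Using the left inequality when $c\le0$ and the right one when $c\ge0$, we obtain

$$1-c^2-c\rho\ge(1-c)/2 .$$

So (3.11) implies (3.9) once $\mu\ge2\sup_{u,w}(|h(u)|+|N(u,w)|)$. Theorem 8 yields a family with $p'(0;\cdot)=h$ on the sphere, and hence everywhere by homogeneity. □

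**Proof of the corollary to Theorem 5.** For some constant $c$ and all unit vectors $u,w$,

$$h(w)-h(u)\le(w-u)\cdot\nabla h(u)+c\sum_j|w_j-u_j|^{1+\alpha}.$$

This follows from Taylor's formula when $|w-u|\le1$, and from boundedness otherwise. Take $K$ from Theorem 7 with $T=[-1,1]$ and $q=1/\alpha$. Then $\nabla h(u)+c\,(K(u_1,w_1),\dots,K(u_d,w_d))$ is a slope kernel. □

**Proof of Theorem 4.** Part (a) is the combination of Theorem 7 and the corollary to Theorem 8.

For (b), let $b(s,t)$ be a slope kernel of order $M(q)$ for $\varphi$ on $[0,2\pi]$, with $|b|\le L$. The periodic function $\varphi$ then has Lipschitz constant $L$. For $s,t\in[0,2\pi)$, put $\tilde b(s,t)=b(s,t)-L(t-s)$. Let $\delta\in[-\pi,\pi]$ be congruent to $t-s$ modulo $2\pi$, with $\delta=t-s$ whenever possible. We claim that

$$\varphi(t)-\varphi(s)\le\tilde b(s,t)\,\delta+L\delta^2.\tag{3.12}$$

If $|t-s|\le\pi$, this is (2.3). Otherwise $\delta$ and $t-s$ have opposite signs, and

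$$\tilde b(s,t)\,\delta\ge(\pi-1)L|\delta|\ge\varphi(t)-\varphi(s).$$

Now let $u=(\cos s,\sin s)$, $u^\perp=(-\sin s,\cos s)$ and $w=(\cos t,\sin t)$. The mapping $N(u,w)=\tilde b(s,t)u^\perp-\lambda u$ has the form (2.2) with order $M(q)+1$, and

$$(w-u)\cdot N(u,w)=\tilde b(s,t)\sin\delta+\lambda(1-\cos\delta).$$

On $[-\pi,\pi]$ one has $|\delta-\sin\delta|\le\delta^2$ and $1-\cos\delta\ge2\delta^2/\pi^2$. By (3.12), $N$ is a slope kernel for $h$ on the circle when $\lambda$ is large. Theorem 5 gives a family with $M(q)+6$ constraints.

For (c), let $g$ be an integral of the function on $[0,1]$ which equals $j^{-1/q}$ on $(\frac1{2j+1},\frac1{2j})$ for $j\ge1$ and vanishes elsewhere. Then $\operatorname{Var}_q(g')\ge\sum_j1/j=\infty$. An increasing sequence enters and leaves each of these intervals at most once, so

$$\operatorname{Var}_{q+1}(g')\le2\sum_jj^{-(q+1)/q}<\infty.$$

Theorem 7 and the corollary to Theorem 8 provide a regular $\mathscr C^\infty$ family on $\mathbb R^2$, with $M(q+1)+1$ constraints, such that

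$$g_\tau(t):=\frac{p(\tau,\tau t)-p(0)}\tau\ \longrightarrow\ g(t)\quad\text{as }\tau\downarrow0,\text{ for each }t\in[0,1].\tag{3.13}$$

Each $g_\tau$ is Lipschitz continuous. For points $t_0<\dots<t_N$ as in (1.2) for $g$, and small $\eta>0$, Jensen's inequality gives

$$\sum_j\big|g_\tau[t_j,t_j+\eta]-g_\tau[t_{j-1},t_{j-1}+\eta]\big|^q\le\frac1\eta\int_0^\eta\sum_j|g_\tau'(t_j+r)-g_\tau'(t_{j-1}+r)|^q\,dr\le\operatorname{Var}_q(g_\tau').$$

Letting $\tau\downarrow0$ and then $\eta\downarrow0$, and taking the supremum over the points, we conclude that $\operatorname{Var}_q(g'_\tau)\to\infty$.

It remains to pass to a single parameter. Choose $\mathscr C^\infty$ functions $\chi_j$ with disjoint compact supports in $(0,1)$, such that $\chi_j=1$ on an interval $[c_j,c_j+\delta_j]$ with $\delta_j>0$. Put

$$v(t)=\sum_{j\ge1}\chi_j(t)\,\big(\tau_j,\ \lambda_j(t-c_j)\big).$$

First take $\lambda_j>0$ so small that, for every $\tau_j\in(0,\lambda_j\delta_j]$, the $j$th term and its derivatives up to order $j$ are bounded by $2^{-j}$. Then take $\tau_j$ in that interval with $\lambda_j^q\operatorname{Var}_q(g'_{\tau_j})\ge j$. The curve is $\mathscr C^\infty$, and $(P_{v(t)})$ is a regular family on $\mathbb R$. Its optimal value $\tilde p(t)=p(v(t))$ satisfies

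$$\tilde p(c_j+\tau_jt/\lambda_j)=p(0)+\tau_jg_{\tau_j}(t)\quad\text{for }0\le t\le1.$$

Hence on $[0,1]$ we have $\operatorname{Var}_q(\tilde p')\ge\lambda_j^q\operatorname{Var}_q(g'_{\tau_j})\ge j$ for every $j$. □

**Proof of Theorem 2.** Suppose (a) holds. By the proof of Theorem 3(a), the multipliers satisfy $\sum_iy_i(t)\le R$ for some $R$. Then (b) holds with $X=C$, $Y=\{(1,y)\mid y\ge0,\ \sum_iy_i\le R\}$, and matrices $A,B$ having columns $a_i,b_i$. The minimax theorem and Theorem 6 show that (b) implies (c). Theorem 4(a) shows that (c) implies (a). □

**Proof of the corollary to Theorem 1.** Let

$$W(t)=\sum_{j\ge0}2^{-j}\cos(2^jt),\qquad g(t)=\int_0^tW(r)\,dr .$$

Hardy [9] proved that the continuous function $W$ has a finite derivative at no point. We use the standard estimate by which $W$ is placed in Zygmund's class [18]. On an interval of length $\eta\le1$, the mean of the $j$th term differs from the average of its endpoint values by at most $\min\{2^{1-j},2^j\eta^2/12\}$. Summing separately over $2^j\le1/\eta$ and $2^j>1/\eta$ bounds the total by $5\eta$. Therefore

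$$g(t)-g(s)\le(t-s)\big[(\tfrac12W(s)-5s)+(\tfrac12W(t)+5t)\big]\quad\text{for all }s,t\in[0,1].$$

The bracket is a slope kernel of order one. The corollary to Theorem 8 gives a family with two constraints and $p'(0;(1,t))=g(t)$ on $[0,1]$. If $p'(0;\cdot)$ were a difference of sublinear functions, $g$ would be a difference of convex functions and so twice differentiable almost everywhere, which it is not.

For the same reason $g\notin\mathscr W_1[0,1]$. The argument from (3.13) onward, with this $g$ and $q=1$, yields a regular $\mathscr C^\infty$ family on $\mathbb R$ with two constraints whose optimal value is not in $\mathscr W_1[0,1]$. That value is not a difference of convex functions on $\mathbb R$. □
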